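# The Role of the Facility Index in Flow Formulations for the Capacitated Location-Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-index formulations of Contardo, Cordeau and Gendron keep one copy of the edge variables for each facility. We ask how many copies are needed when only $k$ location variables are still free. We prove that all the fixed facilities can share one copy without changing the projection of the linear relaxation on the edge-usage and location variables. This holds for the vehicle-flow formulation with arbitrary demands, and for the two-commodity formulation when no demand exceeds a third of the vehicle capacity. For $k=0$, the latter projection is given exactly by degree equations, bounds and the location-routing multistar inequalities. The threshold of one third is sharp, and the reduction fails if flow-assignment inequalities are added. Free facilities cannot be merged, even approximately. For large $k$ and $n\ge k^{12}$, we give instances with $n+k$ customers on which $O(kn^2)$ inequalities attain the three-index bound, while any cost-independent linear formulation within a constant factor of it for all metric costs needs $\Omega(kn^2/\log^2k)$.

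**Keywords.** Location-routing, flow formulations, projection, extended formulations.

## 1 Introduction

An instance of the *Capacitated Location-Routing Problem* (CLRP) has facilities $i\in I$ with capacities $b_i$ and opening costs $f_i$, customers $j\in J$ with demands $0<d_j\le Q$, and symmetric travel costs $c$. One must open facilities and cover each customer once by routes of load at most $Q$. Every route returns to the open facility it left, and the routes of facility $i$ carry at most $b_i$ in total. The sum of opening and travel costs is minimized.

Contardo, Cordeau and Gendron [5] introduced two formulations in which an edge variable also records the facility that uses the edge. They found these preferable on some instances where facility capacities matter, and attributed this to the ability to follow the flow of each facility through the graph. They also asked whether two-index formulations can reach comparable bounds. Their algorithms branch first on the location variables, which suggests a finer question: *does a facility still need its own index once its location variable has been fixed?*

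The closest earlier results concern a single depot. Gouveia [7] projected a one-commodity flow formulation onto multistar inequalities. Letchford and Salazar-González [10] did the same for the two-commodity formulation, and matched the bound of a vehicle-indexed formulation with a two-index one. Identical vehicles are interchangeable, whereas facilities have their own edges and capacities. Several multi-depot formulations are compared by Lahyani et al. [9] and Bektaş et al. [1]. In network design it is familiar that splitting a flow by origin helps through the linking constraints that it permits [4]. Here, ordinary flow decomposition is not enough, because the edge variables must be split too, and their degrees dictate how much each facility delivers to each customer.

Lower bounds on the size of formulations go back to Yannakakis [12]. They include bounds for restricted formulations of capacitated facility location [8] and a recent near-cubic bound for the spanning tree polytope [13]. We know of no projection theorem or size bound for the three-index formulations of [5].

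Our results are the following.

i. Fixed facilities can be merged into one commodity without changing the projection of the linear relaxation. For the two-commodity formulation, it suffices that all demands be at most $Q/3$.

ii. Under this assumption, and with all locations fixed, that projection is described by degree equations, bounds and a multistar family already present in [5]. One maximum-flow computation separates the whole family.

iii. Order $|I||J|^2$ inequalities can be necessary if locations are free, if demands exceed $Q/3$, or if flow-assignment inequalities are added.

iv. With $k$ free facilities and sufficiently many customers, the worst-case size of the merged formulation is optimal up to a factor $O(\log^2k)$. This holds even among cost-independent formulations that may lose a constant factor on metric costs.

Section 2 recalls the formulations. Section 3 gives the projection results, Section 4 the lower bounds, and Section 5 our conclusions. All proofs are in the Appendix.

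## 2 Mathematical Formulations

Let $V=I\cup J$ and $d_i=0$ for $i\in I$. The edge set $E$ contains all facility-customer pairs, and the customer pairs $\{h,j\}$ with $d_h+d_j\le Q$. We write $E(U)$, $\delta(U)$ and $(U:U')$ for the edges inside $U$, leaving $U$, and joining $U$ to $U'$. For $S\subseteq J$, let $\bar S=J\setminus S$. Only linear relaxations are considered.

### 2.1 The three-index vehicle-flow formulation [5]

Variable $z_i$ opens facility $i$, $u_{ij}$ assigns $j$ to $i$, and $y_{ij}$ selects the single-customer route from $i$ to $j$. Variable $x^i_e$ indicates that a longer route of $i$ uses $e$, and is zero on the edges of other facilities. All these variables lie in $[0,1]$. Formulation (VF3) is, for $i\in I$, $j\in J$ and $S\subseteq J$,

$$x^i(\delta(j))+2y_{ij}=2u_{ij},\tag{1}$$
$$\textstyle\sum_{i\in I}u_{ij}=1,\tag{2}$$
$$x^i_{ij}+y_{ij}\le u_{ij}\le z_i,\tag{3}$$
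$$x^i(\delta(S))+2y(i:S)\ge\tfrac2Q\textstyle\sum_{j\in S}d_ju_{ij},\tag{4}$$
$$\textstyle\sum_{j\in J}d_ju_{ij}\le b_iz_i.\tag{5}$$

For $|S|=1$, constraint (4) follows from (1).

### 2.2 The three-index two-commodity flow formulation [5]

Each facility $i$ receives a copy $i'$ of demand zero. The weight $x^i_{ij}$ is divided between $\{i,j\}$ and $\{i',j\}$, which gives weights $\tilde x^i\ge0$ on the enlarged graph. Each edge $\{v,v'\}$ carries two flows, $w^i_{vv'}$ and $w^i_{v'v}$. Formulation (CF3) consists of (1)–(3) and

$$w^i(\delta^-(j))-w^i(\delta^+(j))=d_j\,x^i(\delta(j)),\tag{6}$$
$$w^i(\delta^+(i))+\textstyle\sum_jd_jy_{ij}\le b_iz_i,\qquad w^i(\delta^+(i'))=Q\,\tilde x^i(\delta(i)),\tag{7}$$
$$w^i_{vv'}+w^i_{v'v}=Q\,\tilde x^i_{vv'},\qquad w^i_{vv'}\ge d_{v'}\,\tilde x^i_{vv'}.\tag{8}$$

The inequalities in (8) are the disaggregated flow inequalities of [5], which we always include. The *flow-assignment inequalities* (FAI)

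$$x^i_e+y_{ij}\le u_{ij}\qquad i\in I,\ j\in J,\ e\in\delta(j)\tag{9}$$

are used in [5] as cutting planes. We include them only where stated.

### 2.3 The two-index space

Let $\bar x^i_{ij}=x^i_{ij}+2y_{ij}$, let $\bar x^i_e=x^i_e$ on the other edges, and let $\bar x=\sum_i\bar x^i$. The objective is $fz+c\bar x$. Every feasible solution satisfies

$$\bar x\ge0,\qquad \bar x(\delta(j))=2\ \ (j\in J),\qquad \bar x_e\le1\ \ (e\in E(J)).\tag{10}$$

Let $P^0$ and $P^1$ be the sets of points $(\bar x,z)$ that satisfy (10) and arise from (VF3) and (CF3), respectively. Throughout, $\sigma\in\{0,1\}$ selects the formulation.

For $S\subseteq J$ and $H\subseteq I$, either of which may be empty, consider

$$\bar x((I\setminus H)\cup\bar S:S)\ge\frac2Q\Big(d(S)-\sum_{i\in H}b_iz_i+\sum_{j\in\bar S}d_j\big(\sigma\,\bar x(S:j)+\tfrac12\bar x(H:j)\big)\Big).\tag{11}$$

For $\sigma=1$, these are the *location-routing generalized large multistar inequalities* (LRGLM) of [5, (57)–(58)].

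## 3 Merging Fixed Facilities

We first rewrite both formulations so that demand is attached to edges. We then show that the resulting system decomposes by facility.

### 3.1 Load systems

For a facility edge $e=\{i,j\}$, put $\kappa_{ie}=Q$ and $\kappa_{je}=0$. For $j\in e\in E(J)$, put $\kappa_{je}=Q+(1-2\sigma)d_j$.

Given $z$ and $K\subseteq I$, the *load system* $L(K)$ has variables $\xi\in\mathbb R^E_+$, vanishing on $\delta(I\setminus K)$, and real variables $g_{ve}$ for $v\in e$. Its constraints are

$$g_{ve}+g_{v'e}=(d_v+d_{v'})\xi_e,\qquad g_{ve}\le\kappa_{ve}\xi_e\qquad e=\{v,v'\}\in E,\tag{12}$$
$$\sum_{e\in\delta(j)}g_{je}=0\ \ (j\in J),\qquad\sum_{e\in\delta(i)}g_{ie}\le2b_iz_i\ \ (i\in K).\tag{13}$$

Thus an edge consumes half the demand of each of its ends, and $g_{ve}/2$ is the amount that it draws from $v$. We write $\xi\in L(K)$ if a suitable $g$ exists. For $U=S\cup H$, define

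$$\Phi_U(\xi)=\sum_{h\in S}d_h\xi(\delta(h))-Q\,\xi((I\setminus H)\cup\bar S:S)+\sum_{j\in\bar S}d_j\big(2\sigma\xi(S:j)+\xi(H:j)\big).$$

**Lemma 3.1.** *Let $\xi\ge0$ vanish on $\delta(I\setminus K)$. Then $\xi\in L(K)$ iff $\Phi_U(\xi)\le2\sum_{i\in U\cap K}b_iz_i$ for all $U\subseteq V$. A violated condition, if there is one, is found by one maximum-flow computation.*

**Lemma 3.2.** *We have $\xi\in L(\{i\})$ iff $\xi=\bar x^i$ for some nonnegative variables of facility $i$ that satisfy (1), the left inequality of (3), and either (4)–(5) if $\sigma=0$, or (6)–(8) if $\sigma=1$.*

### 3.2 The projection

The results of this subsection assume the following condition.

**(D)** Either $\sigma=0$, or $d_h+d_j+\max\{d_h,d_j\}\le Q$ for all $\{h,j\}\in E(J)$.

In particular, (D) holds if all demands are at most $Q/3$.

**Lemma 3.3.** *Under (D), every $\xi\in L(K)$ is a sum of vectors $\xi^i\in L(\{i\})$, $i\in K$.*

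The proof uses the proportional sharing rule by which electricity is traced to generators [2].

**Proposition 3.4.** *Assume (D). Let $M\subseteq I$, and let $z\in[0,1]^I$ be integral on $M$. Then $(\bar x,z)\in P^\sigma$ iff (10) holds and*

$$\bar x=\xi^M+\sum_{i\notin M}\xi^i,\qquad\xi^M\in L(M),\qquad\xi^i\in L(\{i\}),\quad\xi^i(\delta(j))\le2z_i\quad(i\notin M,\ j\in J).$$

*With $k=|I\setminus M|$, this system has $O((k+1)|J|^2+|I||J|)$ variables and constraints.*

Taking $M=I$ and applying Lemma 3.1 gives the next statement.

**Corollary 3.5.** *Assume (D) and $z\in\{0,1\}^I$. Then $(\bar x,z)\in P^\sigma$ iff (10) and (11) hold.*

**Remark 1.** In [5], the LRGLM are presented as not derivable from the three-index multistar inequalities, and their facility set $H$ is chosen greedily. Lemmas 3.1 and 3.2 show that (CF3) implies all the LRGLM, and that they can be separated exactly. By Corollary 3.5, for integral $z$ and demands at most $Q/3$, (CF3) implies nothing about $\bar x$ beyond them and (10).

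**Remark 2.** These are equalities of sets, so they hold for arbitrary costs. They also survive the addition of any constraints written in $(\bar x,z)$, such as rounded capacity cuts, location-routing combs and branching constraints on $\bar x(\delta(S))$. They do not cover additional cuts that use the facility index or distinguish $x$ from $y$.

## 4 Lower Bounds on the Size of Formulations

We now show that the hypotheses above cannot be dropped, whatever additional variables are used.

A *formulation* is a linear system in $(\bar x,z)$ and any further variables, whose projection contains every feasible solution that respects the fixed locations. It may depend on all the data except $(c,f)$. Its *size* is its number of inequalities. An objective is *metric* if $f\ge0$, $c\ge0$ and $c$ satisfies the triangle inequality.

### 4.1 Exact bounds

**Proposition 4.1.** *Let demands be unit, $Q$ a multiple of $4$, $|J|=2rQ$, and $b_i\ge|J|$ for all $i$. A formulation has size at least $|I|r^2-1$ in each of the following cases.*

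*i. No location is fixed, and its bound is at least that of $P^0$ for every metric objective.*

*ii. All facilities are fixed open, and its bound is at least that of (VF3) with (9) and (10) for every metric objective.*

**Proposition 4.2.** *Let all demands equal $d$, with $Q/3<d\le Q/2$. Let $|I|\ge3$, $|J|=2r$, $b_i\ge d(J)$ for all $i$, and fix $z=\mathbf 1$. A formulation that projects exactly onto $P^1\cap\{z=\mathbf 1\}$ has size at least $(|I|-2)r^2-1$.*

The size needed to describe (CF3) with fixed locations therefore jumps from $O(|J|^2+|I||J|)$ to $\Theta(|I||J|^2)$ as the common demand passes $Q/3$.

### 4.2 Approximate bounds

Let $\mathcal I(k,n)$ be the instance with $Q=3n$ and

- a set $A$ of $k$ free facilities of capacity $d(J)$;
- a set $T$ of $k$ *heavy* customers of demand $n$;
- $n$ *light* customers of demand $1$;
- for each light customer, a *small* facility of capacity $1$, fixed open.

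Condition (D) holds. Proposition 3.4 therefore attains either three-index bound with size $O(kn^2)$ for $n\ge k$, whereas (CF3) has size $\Theta(n^3)$.

**Proposition 4.3.** *For every $\alpha\ge1$ there are $\gamma>0$ and $k_0$ such that the following holds for $k\ge k_0$ and $n\ge k^{12}$. If the bound of a formulation for $\mathcal I(k,n)$ is at least $1/\alpha$ times that of $P^0$ for every metric objective, then its size is at least $\gamma kn^2/\log^2k$.*

The proof tests the slack matrix against a signed density, in the spirit of Chan et al. [3]. To obtain the dependence on $k$, it adapts the density to the formulation, at a small cost for each inequality.

**Remark 3.** The proof also applies when the small facilities are left free. Taking $n=k^{12}$ shows that no cost-independent formulation of size $O(|V|^2)$ stays within a constant factor of the three-index bound at the root for all metric objectives. For formulations of that size, the question in [5] has a negative answer.

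## 5 Concluding Remarks

In the linear relaxations of [5], with demands at most $Q/3$, a facility needs its own index only to express $u_{ij}\le z_i$. While $z_i$ is free, this is a real need, and in the worst case no substantially smaller formulation can replace it. Once $z_i$ is fixed, following the flow of facility $i$ adds nothing to the bound, however tight the facility capacities are.

After all locations are fixed, any gain over a two-index relaxation with exactly separated LRGLM must come from further cuts or branching constraints that cannot be written in $(\bar x,z)$. Proposition 4.1 shows that the FAI are such cuts, which agrees with the priority given to them in [5]. We have not measured the computational effect of merging. We also do not know whether Proposition 4.3 holds without the factor $\log^2k$, or for $k$ comparable to $n$.

## A Proofs of lemmas and propositions

**Proof of Lemma 3.1.** For $e=\{v,v'\}$, put
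$$l_{ve}=(d_v+d_{v'}-\kappa_{v'e})\xi_e,\qquad r_e=(\kappa_{ve}+\kappa_{v'e}-d_v-d_{v'})\xi_e\ge0.$$
Constraints (12) say that $g_{ve}-l_{ve}$ and $g_{v'e}-l_{v'e}$ are nonnegative and sum to $r_e$. Let $B_v=2b_vz_v$ for $v\in K$, and $B_v=0$ otherwise.

First relax the equations in (13) to "$\le0$". We must then divide each $r_e$ between the ends of $e$ so that $v$ receives at most $B_v-\sum_el_{ve}$. This is a transportation problem. By the supply-demand theorem [6], it is feasible iff
$$\sum_{e\in E(U)}r_e+\sum_{v\in U}\sum_{e\in\delta(v)}l_{ve}\le\sum_{v\in U}B_v\qquad U\subseteq V.$$
An edge-by-edge comparison shows that the left side is $\Phi_U(\xi)$. After singletons have been checked, a minimum cut gives a violated set if there is one.

Now take a solution of the relaxed system that minimizes $\sum|g_{ve}|$. If $\sum_eg_{je}<0$ at a customer $j$, then some $g_{je}$ is negative, and the value at the other end of $e$ is positive. Moving both slightly towards zero preserves feasibility and contradicts minimality. Hence (13) holds. □

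**Proof of Lemma 3.2.** Suppose first that $\xi=\bar x^i$ as stated. If $\sigma=1$, summing (6) over $J$ and using (7)–(8) gives $\sum_jd_jx^i(\delta(j))\le2w^i(\delta^+(i))$. So (5) holds for both values of $\sigma$. If $i\in U$, then $2\sigma d_j-Q\le d_j$ yields
$$\Phi_U(\xi)\le\sum_{j\in J}d_j\xi(\delta(j))\le2b_iz_i.$$

If $i\notin U$, we need $\Phi_U(\xi)\le0$. For $\sigma=0$ this is (4). For $\sigma=1$, define
$$g_{he}=2w^i_{hj}-(Q-d_h)x^i_e\qquad e=\{h,j\}\in E(J).\tag{14}$$
Under (14), constraints (8) and (12) are equivalent on $E(J)$, and (6) becomes
$$\sum_{e\in\delta(j)\cap E(J)}g_{je}=F_j-d_jx^i_{ij},\tag{15}$$
where $F_j\le Qx^i_{ij}$ is the net flow into $j$ from $i$ and $i'$. On $e=\{i,j\}$, put $g_{ie}=Q\xi_e$ and $g_{je}=-(Q-d_j)\xi_e$. Then (12) holds, and $\sum_eg_{je}\le0$ for all $j$. As in the previous proof, this gives $\Phi_U(\xi)\le0$. Lemma 3.1 now shows that $\xi\in L(\{i\})$.

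Conversely, let $(\xi,g)$ solve $L(\{i\})$. Put $u_{ij}=\xi(\delta(j))/2$, and $x^i=\xi$ on $E(J)$. If $\sigma=0$, take $x^i_{ij}=0$ and $y_{ij}=\xi_{ij}/2$. Then (1) and the left inequality of (3) hold, and Lemma 3.1 with $U=S$ and $U=V$ gives (4) and (5).

If $\sigma=1$, then on $e=\{i,j\}$ we have $0\le-g_{je}\le(Q-d_j)\xi_e$. Choose $x^i_{ij}\in[0,\xi_e]$ with $(Q-d_j)x^i_{ij}=-g_{je}$, taking $x^i_{ij}=0$ if $d_j=Q$. Put $y_{ij}=(\xi_e-x^i_{ij})/2$, so that (1) holds. By (12)–(13),
$$(Q-d_j)x^i_{ij}=\sum_{e\in\delta(j)\cap E(J)}g_{je}\le(Q-d_j)\,x^i(\delta(j)\cap E(J)).$$
Hence $x^i_{ij}\le x^i(\delta(j)\cap E(J))$, which by (1) is the left inequality of (3).

Divide $x^i_{ij}$ equally between $i$ and $i'$, and put $w^i_{ij}=w^i_{i'j}=Qx^i_{ij}/2$, with zero reverse flows. Define the other flows by (14). Then (8), (15) and the equation in (7) hold. Finally, $g_{ie}=Qx^i_{ij}+2d_jy_{ij}$ for $e=\{i,j\}$, so (13) gives the inequality in (7). □

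**Proof of Lemma 3.3.** We first turn the edges with $\xi_e>0$ into arcs. If $g_{v'e}\le0$, direct $e=\{v,v'\}$ from $v$ to $v'$. Every facility edge is thus directed away from its facility.

The remaining edges $e=\{h,j\}$ have $g_{he},g_{je}>0$. Replace each by two opposite arcs. The arc leaving $h$ has weight $g_{he}/(d_h+d_j)$, value $g_{he}$ at $h$, and value $0$ at $j$. The other arc is defined symmetrically. Their weights sum to $\xi_e$. Each satisfies (12), because (D) says that $d_h+d_j\le\kappa_{he},\kappa_{je}$.

Every arc $a$ now has a value $p_a$ at its tail and a value $-q_a$ at its head, with $p_a>q_a\ge0$. By (13), each customer $j$ has
$$P_j:=\sum_{a\text{ leaving }j}p_a=\sum_{a\text{ entering }j}q_a.$$
Define a Markov chain on $K\cup\{j:P_j>0\}$ in which facilities are absorbing. From $j$, the chain selects an entering arc $a$ with probability $q_a/P_j$ and moves to its tail.

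No nonempty set $C$ of customers is closed for this chain. Otherwise, every arc with head in $C$ and $q_a>0$ has its tail in $C$, and summing over these arcs gives
$$\sum_{j\in C}P_j=\sum q_a<\sum p_a\le\sum_{j\in C}P_j.$$
The chain is therefore absorbed. Let $\theta^i_v$ be the probability of absorption at $i$ from $v$, so that $\sum_i\theta^i_v=1$.

Give facility $i$ the fraction $\theta^i_v$ of the weight and values of each arc with tail $v$. Constraints (12) are preserved. Facility $i$ receives all of its own edges and none of those of other facilities. At a customer with $P_j>0$, the equation in (13) reads
$$\theta^i_jP_j=\sum_{a\text{ entering }j}q_a\,\theta^i_{\mathrm{tail}(a)},$$
which is the first-step equation of the chain. If $P_j=0$, all values at $j$ are zero. So the share of $i$ solves $L(\{i\})$. □

**Proof of Proposition 3.4.** For a point of $P^\sigma$, Lemma 3.2 gives $\bar x^i\in L(\{i\})$. Take $\xi^i=\bar x^i$ for $i\notin M$, and $\xi^M=\sum_{i\in M}\bar x^i$.

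Conversely, split $\xi^M$ by Lemma 3.3 and apply Lemma 3.2 to every facility. Equation (2) follows from (10). The inequality $u_{ij}\le z_i$ is assumed for $i\notin M$, and follows from (2) if $z_i=1$. If $z_i=0$, Lemma 3.1 with $U=V$ gives $\sum_jd_ju_{ij}\le0$, so $u_{ij}=0$. The upper bounds on the variables follow from (3) and (10). Finally, $L(K)$ has $O(|J|^2+|K||J|)$ variables and constraints. □

**Three facts used below.** Consider a formulation of size $N$.

*(F1) Factorization [12].* Fix a lift of each point $s$ of the projection. Let $a_\ell(s)$ be its slack in inequality $\ell$, and let $a_0=1$. If the affine functions $\Delta(\cdot,\chi)$ are nonnegative on the projection, then Farkas' lemma gives
$$\Delta(s,\chi)=\sum_{\ell=0}^Na_\ell(s)\lambda_\ell(\chi),\qquad\lambda_\ell(\chi)\ge0.\tag{16}$$

*(F2) Monochromatic triples.* Let $A,B,C$ be disjoint. Suppose that points $s$ are indexed by $A\times B\times C$, and that $\chi$ ranges over the two-colorings of $A\cup B\cup C$. If $\Delta(s,\chi)>0$ exactly when $s$ is monochromatic, then $N+1\ge|A||B||C|$.

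To see this, let $R\times X$ be the support of a nonzero term of (16), and view $R$ as a hypergraph. A component with $n_1,n_2,n_3$ elements in $A,B,C$ has $m\le n_1n_2n_3\le2^{n_1+n_2+n_3-3}$ triples. A random coloring is constant on it with probability $2^{1-n_1-n_2-n_3}\le1/(4m)$. Multiplying over components gives $\Pr[\chi\in X]\le1/(4|R|)$. Each term thus covers at most $1/4$ of a triple on average over $\chi$. The average number of monochromatic triples is $|A||B||C|/4$, and the claim follows.

*(F3) Lifting.* If $\psi\ge0$ on a polytope and $\varphi\ge0$ on its face $\psi=0$, then $\varphi+M_1\psi\ge0$ on the polytope for large $M_1$. It suffices to check the vertices.

We write $[v\sim v']$ for the indicator of $\chi(v)=\chi(v')$. For two colors,
$$[i\sim h]+[i\sim j]-[h\not\sim j]=2\,[i\sim h\sim j].\tag{17}$$

**Proof of Proposition 4.1.** Let $P$ be the projection of the relaxation named in the statement. Partition $J$ into $2r$ paths of $Q$ customers, and divide the paths into classes $B$ and $C$ of size $r$. Write path $h$ as $h_1,\dots,h_Q$, and let $t=Q/2$, which is even. For $h\in B$ and $j\in C$, call $\{h_1,j_1\}$ and $\{h_{t+1},j_{t+1}\}$ *links*. Let $\ell^i_{hj}$ be their total $x^i$-weight, and let $\ell_{hj}=\sum_i\ell^i_{hj}$.

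For $(i,h,j)\in I\times B\times C$, define a solution in which all routes leave from $i$. Two routes visit
$$h_t,\dots,h_1,j_1,\dots,j_t\qquad\text{and}\qquad h_Q,\dots,h_{t+1},j_{t+1},\dots,j_Q,$$
and every other path forms one route. In case i, only $i$ is open.

Let $\psi$ be the $\bar x$-weight of the customer edges that are neither path edges nor links, plus the following term:

- in case i, $\sum_iz_i-1$;
- in case ii, the sum of $1-\bar x_e$ over the edges $e=\{h_{2s-1},h_{2s}\}$ of all paths.

Then $\psi\ge0$ on $P$, and $\psi=0$ at our solutions. On the face $\psi=0$ we have $u_{ih_{2s-1}}=u_{ih_{2s}}$. In case i, both equal $z_i$ by (2)–(3). In case ii, both equal $x^i_e$ by (2) and (9).

Take the alternating sum of (1) along a path $h\in B$. The path edges and the right-hand sides cancel, and the links meet only odd positions. On the face we get
$$\eta_{ih}:=\sum_{s=1}^Q(-1)^s\bar x_{ih_s}=\sum_{j\in C}\ell^i_{hj},$$
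and likewise $\eta_{ij}=\sum_{h\in B}\ell^i_{hj}$ for $j\in C$. For a two-coloring of $I\cup B\cup C$, put
$$\varphi=\sum_{i,h}[i\sim h]\eta_{ih}+\sum_{i,j}[i\sim j]\eta_{ij}-\sum_{h,j}[h\not\sim j]\ell_{hj}.$$
This is a linear function of $\bar x$. By (17), it equals $2\sum[i\sim h\sim j]\ell^i_{hj}\ge0$ on the face. At solution $(i,h,j)$ it equals $4[i\sim h\sim j]$.

Let $\zeta=\bar x(E)-|J|-|J|/Q$. By (10) and (4) with $S=J$, we have $\zeta\ge0$ on $P$, with equality at our solutions. Take $M_1$ from (F3) and put $\Delta=\varphi+M_1\psi+M_2\zeta$. For large $M_2$, the edge coefficients of $\Delta$ are positive and within a factor $2$ of each other. Its $z$-coefficients are nonnegative. So $\Delta$ is a metric objective minus a constant, and it is nonnegative on $P$. By hypothesis it is nonnegative on the formulation, and (F2) applies. □

**Proof of Proposition 4.2.** Let $\rho=(3d-Q)/(Q-d)\in(0,1]$. Divide $J$ into halves $B$ and $C$, choose two facilities $i_B,i_C$, and let $A$ contain the others. Consider the face $\bar x(i_B:C)+\bar x(i_C:B)=0$.

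For a point of this face, take a solution $(\bar x^i,g^i)$ of $L(\{i\})$ for each $i$, and put $\hat g^i=g^i/(Q-d)$. On a customer edge $e$, the two values of $\hat g^i$ lie in $[\rho x^i_e,x^i_e]$ and sum to $(1+\rho)x^i_e$. At each customer $j$,
$$\sum_{e\in\delta(j)\cap E(J)}\hat g^i_{je}\le\bar x_{ij}.\tag{18}$$
In particular, $i_B$ and $i_C$ have no weight on $(B:C)$.

For a two-coloring of $A\cup B\cup C$, put $\pi_{ih}=[i\sim h]$ for $h\in B$, and $\pi_{ij}=1+[i\sim j]/\rho$ for $j\in C$. Since $\pi_{ij}\ge\pi_{ih}$, each edge $e=\{h,j\}\in(B:C)$ satisfies
$$\pi_{ih}\hat g^i_{he}+\pi_{ij}\hat g^i_{je}\ge(\pi_{ih}+\rho\pi_{ij})x^i_e.$$
Together with (17) and (18), this shows that, on the face,
$$\varphi=\sum_{i\in A}\sum_{v\in J}\pi_{iv}\bar x_{iv}-\sum_{h\in B}\sum_{j\in C}(\rho+[h\not\sim j])\,\bar x_{hj}\ge0.$$

For $(i,h,j)\in A\times B\times C$, set $\bar x_{ih}=\bar x_{hj}=1$, $\bar x_{ij}=\rho$ and $\bar x_{i_Cj}=1-\rho$. Join every other customer of $B$ to $i_B$, and every other customer of $C$ to $i_C$, with weight $2$.

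This point lies in $P^1$ by Lemma 3.2. Indeed, give $\{h,j\}$ to facility $i$, with $\hat g^i$-values $1$ at $h$ and $\rho$ at $j$, and put $g_{ie}=Q\bar x_e$ on the edges of $i$. On the edges of $i_B$ and $i_C$, use the value $0$ at the customer. The point lies on the face, and there $\varphi=2[i\sim h\sim j]$. Apply (F3) and (F2). □

**Proof of Proposition 4.3.** Put
$$p=\lceil32\alpha\rceil,\qquad\varepsilon=1/p,\qquad q=2+\lceil4\log_2k\rceil,\qquad D=20p^6q^2.$$
Implied constants depend only on $\alpha$, and $o(\cdot)$ refers to $k\to\infty$. It suffices to derive a contradiction from $N+1\le\gamma kn^2/\log^2k$, for a small constant $\gamma$ and large $k$.

*Step 1: objectives.* Let $\chi$ color $A\cup J$ with $p$ colors, and give each small facility the color of its customer. Put $c_{vv'}=[v\not\sim v']$. For $i\in A$, let $f_i$ be the number of heavy customers with the color of $i$, and let $f_i=0$ otherwise. This objective is metric.

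For each facility, apply (4) to the customers of other colors. By (5), the assignments of heavy customers to small facilities sum to at most $1$. By (3), their assignments to facilities of $A$ of their own color sum to at most $fz$. Hence $c\bar x\ge\frac23(k-1-fz)$ on $P^0$, and the bound of $P^0$ is at least $\frac23(k-1)\ge k/2$. Thus
$$\Delta=fz+c\bar x-16k\varepsilon$$
is nonnegative on the formulation.

*Step 2: solutions.* A solution $s$ opens one facility $i\in A$. For each $t\in T$, it has one route, formed by two paths of the form $i,h,j,h',t$ with $h,j,h'$ light. The $6k$ light customers on these paths are distinct. Every other light customer is served by its small facility.

Call $\{h,j\}$ and $\{h',j\}$ *inner edges*. Their *outer ends* are $h$ and $h'$, and their *anchors* are $i$ and $t$. We describe them by the triples $(h,j,i)$ and $(h',j,t)$. There are $4k$ inner edges, with distinct outer ends.

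Choose $s$ and $\chi$ uniformly and independently. A given triple occurs in $s$ with probability $2/(n(n-1))$. A given pair of light customers is an inner edge with probability $O(k/n^2)$. Two given distinct pairs are both inner edges with probability $O(k/n^3)$.

We have $\Delta(s,\chi)\le9k$. In (16), discard the zero terms and scale the others so that $\max_sa_\ell(s)=1$. Then $0\le\lambda_\ell\le9k$.

*Step 3: marking triples.* Fix a term $a=a_\ell$. For a pair $\pi$ of light customers, put
$$\mu=\mathbb E_s\,a,\qquad\beta_\pi=\mathbb E_s\big[a\cdot\mathbf 1(\pi\text{ is an inner edge})\big].$$
Call the $D$ pairs with largest $\beta_\pi$ the *top pairs* of $a$. For each ordering $(h,j)$ of a top pair and each $v\in A\cup T$, put
$$m_{hjv}=\mathbb E_s\big[a\cdot\mathbf 1((h,j,v)\text{ occurs})\big].$$

List $A\cup T$ by nonincreasing $m_{hjv}$, independently of $\chi$. Let $\tau$ be the largest $r$ such that some color appears fewer than $(1-\varepsilon)r/p$ times among the first $r$ elements, or $0$ if there is none. *Mark* $(h,j,v)$ for the first $\tau$ elements $v$. By the Chernoff bound,
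$$\mathbb E\tau\le\sum_{r\ge1}rp\,e^{-\varepsilon^2r/(2p)}=O(1).$$
For every $r$, each color appears at least $(1-\varepsilon)(r-\tau)^+/p$ times among the first $r$ elements. Summation by parts gives, for every color $\omega$,
$$p\sum_{v:\chi(v)=\omega}m_{hjv}\ge(1-\varepsilon)\sum_{v:(h,j,v)\text{ unmarked}}m_{hjv}.\tag{19}$$

Do this for every term. Further marks preserve (19), and the marks depend on $\chi$ only through its restriction $\chi_0$ to $A\cup T$. The expected number of marked inner edges of $s$ is $O((N+1)D/n^2)$. For small $\gamma$, this is at most $k\varepsilon$.

*Step 4: a signed density.* Let $\Lambda(s,\chi)=p^{4k}$ if every outer end has the color of its anchor, and $\Lambda=0$ otherwise. For $\pi=\{h,j\}$, let $G_\pi=p[h\sim j]-1$. Define
$$W=\Lambda+\varepsilon+(1-\varepsilon)\sum_{\pi\text{ unmarked inner edge of }s}G_\pi.$$

Fix $s$ and $\chi_0$, and average over the light colors. Under the density $\Lambda$, only inner edges have a cost, so $\Lambda\Delta$ has mean $f_i+4k(1-\varepsilon)-16k\varepsilon$. Each $G_\pi$ has mean zero in each of its two colors. It is therefore uncorrelated with the costs of all other edges, and $G_\pi\Delta$ has mean $-(1-\varepsilon)$ for an inner edge $\pi$. Since $\mathbb Ef_i=k\varepsilon$,
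$$\mathbb E[W\Delta]\le k\varepsilon+4k(1-\varepsilon)-16k\varepsilon+9k\varepsilon-(1-\varepsilon)^2(4k-k\varepsilon)\le-k\varepsilon.\tag{20}$$

We claim that every term $a$ satisfies
$$\mathbb E_\chi\big(-\mathbb E_s[Wa]\big)^+=o\big(1/(kn^2)\big),\tag{21}$$
uniformly in $a$. Then (16) gives $\mathbb E[W\Delta]\ge-9k(N+1)\cdot o(1/(kn^2))=-o(k)$, which contradicts (20).

To prove (21), write
$$\mathbb E_s[Wa]=\mathbb E_s[\Lambda a]+\varepsilon\mu+\sum_\pi\beta'_\pi G_\pi,$$
where $\beta'_\pi=(1-\varepsilon)\,\mathbb E_s[a\cdot\mathbf 1(\pi\text{ is an unmarked inner edge})]$. Note that $0\le\beta'_\pi\le\beta_\pi$, and that $\beta'_\pi$ depends only on $\chi_0$. We offset the top pairs by $\mathbb E_s[\Lambda a]$, and the other pairs by $\varepsilon\mu$.

*Step 5: top pairs.* For each ordering $(h,j)$ of a top pair, let
$$Y_{hj}=\mathbb E_s\big[\Lambda a\cdot\mathbf 1((h,j,v)\text{ occurs for some }v)\big].$$
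By Bonferroni's inequality, $\mathbb E_s[\Lambda a]\ge\sum Y_{hj}$ up to a nonnegative error of mean $O(D^2k/n^3)$. Given $\chi_0$ and $\chi(h)=\omega$, the mean of $Y_{hj}$ is the left side of (19). Since $G_\pi\ge-1$, these conditional means offset $\sum_{\pi\text{ top}}\beta'_\pi G_\pi$.

It remains to bound the deviations from these means. Take two independent solutions, each conditioned to contain the inner edge $\{h,j\}$ with outer end $h$. Let $Z$ be the number of other light customers that are outer ends in both. The conditional covariance of their values of $\Lambda$ is at most $p^2(p^Z-1)$. Moreover,
$$\mathbb E\,p^Z=\sum_r(p-1)^r\,\mathbb E\binom Zr\le\sum_r\binom{4k}r\Big(\frac{4pk}{n-2}\Big)^r=1+O(k^2/n).$$
As $0\le a\le1$, the conditional variance of $Y_{hj}$ is $O((k/n^2)^2\,k^2/n)$. The total expected deficit from the top pairs is therefore $O(Dk^2n^{-5/2}+D^2kn^{-3})$. This is $o(1/(kn^2))$ because $n\ge k^{12}$.

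*Step 6: other pairs.* Let $R=\sum_{\pi\text{ not top}}\beta'_\pi G_\pi$. We must show that $\mathbb E(|R|-\varepsilon\mu)^+=o(1/(kn^2))$. We have $\sum_\pi\beta_\pi=4k\mu$, so $|R|\le4pk\mu$. This settles the case $\mu\le n^{-5/2}$.

Otherwise, list the values $\beta_\pi$ as $\beta_1\ge\beta_2\ge\cdots$. For $r\le k^2$, Bonferroni's inequality gives
$$\beta_1+\dots+\beta_r\le\mu+O(k^5/n^3)\le2\mu,$$
so $\beta_r\le2\mu/r$. Let $\nu^2=\sum_{r>D}\beta_r^2$. Splitting this sum at $r=k^2$ gives the first bound below, and $\beta_1=O(k/n^2)$ gives the second:
$$\nu^2\le\frac{4\mu^2}D+\frac{2\mu}{k^2}\cdot4k\mu\le\frac{5\mu^2}D,\qquad\nu^2=O(k^2\mu/n^2).$$

Fix $\chi_0$. The functions $G_\pi$ are orthogonal with variance $p-1$, so $\|R\|_2^2\le p\nu^2$. By hypercontractivity [11, Theorem 10.21], a sum $R$ of functions of at most two independent uniform $p$-valued variables satisfies $\|R\|_q\le(q-1)p\,\|R\|_2$ for $q>2$. By the choice of $D$,
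$$\|R\|_q\le qp^2\nu\le\varepsilon\mu/2.$$
Consequently,
$$\mathbb E(|R|-\varepsilon\mu)^+\le\frac{\mathbb E|R|^q}{(\varepsilon\mu)^{q-1}}\le\frac{(qp^2\nu)^2}{\varepsilon\mu}\,2^{2-q}=O\Big(\frac{q^2}{k^2n^2}\Big)=o\Big(\frac1{kn^2}\Big).$$
Steps 5 and 6 prove (21), and the proposition follows. □
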